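# A short convergence proof for a smooth estimator in mixtures of power series distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patilea and Rolin (1995) estimate the mixing distribution of a mixture of infinitely divisible power series distributions by a finite mixture of conjugate priors. Their main theorem assumes $E[X\ln(X+1)]<\infty$, a number of components tending to infinity, and component locations whose range grows to the whole parameter interval. It states that the estimator is an asymptotic maximum likelihood estimator and converges almost surely to the unique pseudo-true mixing distribution. The model may be misspecified.

We give a short, self-contained proof. Moving the mass of a mixing distribution slightly to the right yields one deterministic inequality, valid for all mixing distributions and all possible observations, which replaces the original approximation arguments.

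Uniqueness of the pseudo-true distribution serves only to identify the limit. It is automatic if the model is well specified or the law of the data has full support. A separate example shows that it does not follow from the other assumptions in general.

## 1 Introduction

Counts from a heterogeneous population are commonly described by probabilities of the form
$$p_Q(k)=\int_\Theta p_\theta(k)\,Q(d\theta),\qquad k=0,1,2,\dots,$$
where the $p_\theta$ are power series distributions (PSD's) and $Q$ is unknown. In the Poisson case, Simar (1976) showed that the maximum likelihood estimator (MLE) of $Q$ is discrete. To obtain a smooth estimator, Patilea, Rolin (1995), cited below as PR (1995), maximize the likelihood over certain finite mixtures of conjugate priors. They call the result the empirical nonparametric Bayesian (ENB) estimator. Their Proposition 3.3 says that it is a strongly convergent asymptotic maximum likelihood estimator (AMLE), under conditions recalled below.

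Their proof compares both the MLE and the ENB estimator with a pseudo-true distribution $Q_0$. It constructs the MLE and $Q_0$, and proves consistency by the method of Pfanzagl (1988). It then shows that the smooth mixtures are weakly dense, and controls the log-likelihood along weakly convergent sequences.

Later work covers the MLE in misspecified convex models (Patilea (2001)), streamlined versions of the classical consistency proofs (Chen (2017)), and rates in well specified models (Balabdaoui, Besdziek, Wang (2025), Zhang (2026)). Kim (2026) studies a different gamma-smoothed estimator for Poisson mixtures. We know of no other proof for the ENB estimator.

The present proof starts from the fact that increasing $\theta$ slightly can lower $p_\theta(k)$ only by a factor which is close to one *and does not depend on $k$*. We therefore truncate $Q$, cut its range into cells, and give the mass of each cell to a conjugate prior concentrated in the next cell. The resulting inequality bounds the loss in likelihood for all $Q$ at once. The AMLE property then follows from the ordinary strong law of large numbers (SLLN), without reference to an MLE, to $Q_0$, or to weak convergence. One compactness argument gives the remaining assertions, including the existence of a pseudo-true distribution.

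Section 2 contains the definitions and the compactness argument. Section 3 contains the inequality and completes the proof. Section 4 concerns the uniqueness hypothesis H2, through which PR (1995) define $Q_0$. They also assert that H2 follows from their other assumptions. We prove this for well specified models and for data with full support, and show in the Appendix that it is false in general. Sections 2 and 3 do not use the Appendix.

## 2 AMLE's in PSD mixture models

Let $a(\theta)=\sum_{k\ge0}a_k\theta^k$ have radius of convergence $R>0$, and put $p_\theta(k)=a_k\theta^k/a(\theta)$. Fix $0<\rho\le R$. The parameter set is $\Theta=[0,\rho]$ if $a(\rho)<\infty$ and $\Theta=[0,\rho)$ otherwise. We write $\mathcal P(\Theta)$ for the probability measures on $\Theta$ and $\varepsilon_\theta$ for the unit mass at $\theta$. Throughout we assume

**H1:** $a=e^b$, where $b(\theta)=\sum_{l\ge1}b_l\theta^l$ with $b_1>0$ and all $b_l\ge0$.

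In particular $a_k\ge b_1^k/k!$ and $a(\theta)\ge e^{b_1\theta}$. If $\rho\notin\Theta$, then $p_\theta(k)\to0$ as $\theta\uparrow\rho$, and we set $p_\rho(k)=0$. Each function $\theta\mapsto p_\theta(k)$ is thus continuous on the compact interval $[0,\rho]\subset[0,\infty]$.

The observations $X_1,X_2,\dots$ are i.i.d. with $P(X_1=k)=q_k$. Their law need not be a mixture, but we assume that
$$E[X_1\ln(X_1+1)]<\infty.\tag{2.1}$$
Let $p_{n,k}$ be the proportion of $X_1,\dots,X_n$ equal to $k$, and define
$$\bar L_n(Q)=\sum_k p_{n,k}\ln p_Q(k),\qquad l(Q)=\sum_k q_k\ln p_Q(k),\qquad l^*=\sup_{Q\in\mathcal P(\Theta)}l(Q),$$
with $0\ln0=0$. A sequence $\hat Q_n\in\mathcal P(\Theta)$ is a sequence of AMLE's if, almost surely,
$$\sup_{Q\in\mathcal P(\Theta)}\bar L_n(Q)-\bar L_n(\hat Q_n)\longrightarrow0.\tag{2.2}$$
PR (1995) introduce the pseudo-true distribution by the following hypothesis, which we assume only where stated.

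**H2:** Exactly one $Q_0\in\mathcal P(\Theta)$ has the property that, for all $Q\neq Q_0$ in $\mathcal P(\Theta)$,
$$\liminf_{m\to\infty}\sum_{k=0}^m q_k\ln\frac{p_Q(k)}{p_{Q_0}(k)}<0.$$

The next proof is the compactness and semicontinuity argument going back to Wald (1949) and Kiefer, Wolfowitz (1956). The lower bound for $l^*$ and the use of strict concavity are as in PR (1995).

**PROPOSITION 2.1** *Assume H1 and (2.1).*

*a) We have $l^*>-\infty$. For any sequence of AMLE's, almost surely, $\bar L_n(\hat Q_n)\to l^*$ and every subsequence of $(\hat Q_n)$ has a further subsequence converging weakly to a maximizer of $l$ in $\mathcal P(\Theta)$.*

*b) H2 holds if and only if the maximizer of $l$ is unique, and the maximizer is then $Q_0$.*

*c) H2 holds if all $q_k>0$, and also if the model is well specified.*

**Proof:** a) For $0<\theta<\rho$ we have $\ln p_\theta(k)\ge k\ln(b_1\theta)-k\ln(k+1)-b(\theta)$, so $l^*>-\infty$ by (2.1). Apply the SLLN to each member of a fixed maximizing sequence for $l$, and use (2.2). This gives $\liminf\bar L_n(\hat Q_n)\ge l^*$ almost surely. Fix a sample sequence for which this holds and $p_{n,k}\to q_k$ for all $k$.

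Any subsequence of $(\hat Q_n)$ has a further subsequence converging weakly to a probability $\tilde Q$ on $[0,\rho]$. Along it, $p_{\hat Q_n}(k)\to p_{\tilde Q}(k)$ for all $k$. The terms of $\bar L_n$ are nonpositive, so Fatou's lemma gives, along the same subsequence,
$$l^*\le\liminf\bar L_n(\hat Q_n)\le\limsup\bar L_n(\hat Q_n)\le l(\tilde Q)\le l^*+\ln\tilde Q(\Theta).$$
For the last step, note that $l(\tilde Q)>-\infty$ forces $\tilde Q(\Theta)>0$, and then $p_{\tilde Q}=\tilde Q(\Theta)\,p_{\tilde Q(\cdot\mid\Theta)}$. Hence $\tilde Q(\Theta)=1$ and equality holds throughout, which proves a).

b) AMLE's exist (come within $1/n$ of the supremum), so by a) there is a maximizer. For any maximizer $\tilde Q$ and any $Q$, the partial sums of $\sum_k q_k\ln(p_{\tilde Q}(k)/p_Q(k))$ tend to $l^*-l(Q)\in[0,\infty]$. Thus no $Q\ne\tilde Q$ has the property in H2, and $\tilde Q$ has it exactly when it is the only maximizer.

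c) Suppose all $q_k>0$. By strict concavity of the logarithm, all maximizers $Q$ have the same probabilities $p_Q(k)$. The corresponding measures $Q(d\theta)/a(\theta)$ therefore have the same moments $p_Q(k)/a_k$. They integrate $e^{b_1\theta}$, and a finite measure on $[0,\infty)$ with a finite exponential moment is determined by its moments. So the maximizer is unique.

If the model is well specified, then all $q_k>0$ unless $q_0=1$. In that case $l(Q)=\ln\int a^{-1}dQ$, which is maximal only at $\varepsilon_0$.

Q.E.D.

## 3 Convergence of the smooth estimator

Put $m(\theta)=\theta b'(\theta)$. By H1, $m$ is strictly increasing and $m(\theta)\ge b_1\theta$. Both lemmas below use the identity
$$\frac{d}{dt}\ln\big(t^xe^{-b(t)}\big)=\frac{x-m(t)}{t},\qquad 0<t<\rho.\tag{3.1}$$

For $u,s>0$, the conjugate prior $D(u,s)$ is the probability on $\Theta$ with density proportional to $t^{s-1}e^{-ub(t)}$. Fix $u_0,s_0>0$, and write
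$$G_0=D(u_0,s_0),\qquad K_{v,\theta}=D\big(u_0+v,\ s_0+v\,m(\theta)\big).$$
Given a positive integer $L(n)$ and $t_n\in\Theta$, both possibly depending on the data, an ENB estimator $\hat Q_n$ is any maximizer of $\bar L_n$ over
$$\mathcal P_n=\Big\{\sum_{j=1}^{L(n)}\pi_jK_{n\pi_j,\theta_j}\ :\ \pi_j\ge0,\ \sum_j\pi_j=1,\ \theta_j\in[0,t_n]\Big\}.$$

About the components we need only the simplest case of Laplace's concentration argument, at a fixed interior point (compare Lemma 3.1 b) of PR (1995)).

**LEMMA 3.1** *If $I\subset(0,\rho)$ is an interval containing $\theta$ in its interior, then $K_{v,\theta}(I)\to1$ as $v\to\infty$.*

**Proof:** The density of $K_{v,\theta}$ with respect to $G_0$ is proportional to $f^v$, where $f(t)=t^{m(\theta)}e^{-b(t)}$. By (3.1), $f$ increases strictly up to $\theta$ and decreases strictly afterwards. Choose $\alpha,\beta$ with $\sup_{\Theta\setminus I}f\le\alpha<\beta<f(\theta)$. Then $G_0(f>\beta)>0$ and
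$$K_{v,\theta}(\Theta\setminus I)\le\frac{\alpha^v}{\beta^v\,G_0(f>\beta)}\longrightarrow0.$$

Q.E.D.

The next lemma is the main step. For $0<T<\rho$ define
$$r_T(k)=k\,\ln^+\frac{\rho\wedge(k/b_1)}{T},\qquad r_T(0)=0,$$
where $\wedge$ denotes the minimum and $\ln^+$ the positive part of the logarithm.

**LEMMA 3.2** *Assume H1, $L(n)\to\infty$ and $t_n\to\rho$. Fix $0<T<\rho$ and $0<c<1$. There is $n_0$ such that, for every $n\ge n_0$ and every $Q\in\mathcal P(\Theta)$, some $Q'\in\mathcal P_n$ satisfies*
$$p_{Q'}(k)\ge c^3e^{-r_T(k)}\,p_Q(k)\qquad\text{for all }k\ge0.\tag{3.2}$$

**Proof:** By (3.1), the derivative of $t\mapsto\ln p_t(k)$ is at most $k/t$, and it is nonpositive for $t\ge k/b_1$. Integrating from $T$ to $\theta$ when $\theta>T$, we get
$$p_{\theta\wedge T}(k)\ge e^{-r_T(k)}p_\theta(k),\qquad\theta\in\Theta.\tag{3.3}$$
Choose $h>0$ so small that $T+2h<\rho$ and $a(\tau)\ge c\,a(\tau+2h)$ for all $\tau\in[0,T]$. Since $t^k$ and $a(t)$ are nondecreasing in $t$,
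$$p_t(k)\ge c\,p_\tau(k),\qquad \tau\in[0,T],\quad\tau\le t\le\tau+2h.\tag{3.4}$$

Let $I_j=[jh,(j+1)h)$, let $\theta_j$ be its midpoint, and put $J=\lfloor T/h\rfloor+1$. The cells $I_1,\dots,I_J$ lie in $(0,\rho)$. The sets $A_j=\{\theta\in\Theta:\theta\wedge T\in I_{j-1}\}$, $1\le j\le J$, partition $\Theta$. Given $Q$, define
$$\pi_j=c\,Q(A_j)+\frac{1-c}{J},\qquad Q'=\sum_{j=1}^J\pi_jK_{n\pi_j,\theta_j}.$$
Then $Q'\in\mathcal P_n$ as soon as $L(n)\ge J$ and $t_n\ge\theta_J$, the unused weights being zero. Since $n\pi_j\ge n(1-c)/J$, Lemma 3.1 gives $K_{n\pi_j,\theta_j}(I_j)\ge c$ for $1\le j\le J$, once $n$ exceeds a bound independent of $Q$. For such $n$, (3.4) and then (3.3) yield
$$p_{Q'}(k)\ \ge\ c^2\sum_{j=1}^JQ(A_j)\inf_{t\in I_j}p_t(k)\ \ge\ c^3\int_\Theta p_{\theta\wedge T}(k)\,Q(d\theta)\ \ge\ c^3e^{-r_T(k)}p_Q(k).$$

Q.E.D.

The main theorem of PR (1995) follows.

**PROPOSITION 3.3** *Assume H1 and $E[X_1\ln(X_1+1)]<\infty$. Let $(\hat Q_n)$ be any sequence of ENB estimators with $L(n)\to\infty$ and $t_n\to\rho$ almost surely.*

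*a) $(\hat Q_n)$ is a sequence of AMLE's. Almost surely, $\bar L_n(\hat Q_n)\to l^*>-\infty$, and every subsequence has a further subsequence converging weakly to a maximizer of $l$.*

*b) If $Q_0$ is given by H2, then almost surely $\hat Q_n\to Q_0$ weakly and $\bar L_n(\hat Q_n)\to l(Q_0)>-\infty$. H2 is automatic if the model is well specified or all $q_k>0$.*

**Proof:** Fix $T$ and $c$. Take logarithms in (3.2), average over the sample, and use $\bar L_n(\hat Q_n)\ge\bar L_n(Q')$. Almost surely, for all large $n$,
$$0\le\sup_{Q\in\mathcal P(\Theta)}\bar L_n(Q)-\bar L_n(\hat Q_n)\le-3\ln c+\frac1n\sum_{i=1}^nr_T(X_i).\tag{3.5}$$
By (2.1), $r_T(X_1)$ is integrable, so the right side tends almost surely to $-3\ln c+E\,r_T(X_1)$. As $T\uparrow\rho$, each $r_T(k)$ decreases to zero, and hence so does $E\,r_T(X_1)$. Letting $c\uparrow1$ and $T\uparrow\rho$ along sequences proves (2.2). Proposition 2.1 gives the other assertions.

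Q.E.D.

## 4 The uniqueness hypothesis and concluding remarks

Conjugacy was used only in Lemma 3.1. Proposition 3.3 therefore holds for likelihood maximizers built from any kernels $K_{v,\theta}\in\mathcal P(\Theta)$ with that concentration property. It is also enough to maximize $\bar L_n$ over $\mathcal P_n$ up to an error tending to zero almost surely.

Lemma 2.4 of PR (1995) asserts that H1 and (2.1) imply H2 for every law of the data, by strict concavity and identifiability. However, strict concavity shows only that two maximizers have the same $p_Q(k)$ at those $k$ for which $q_k>0$, whereas identifiability needs every $k$. This is why Proposition 2.1 c) carries a condition. The general assertion is in fact false.

**PROPOSITION 4.1** *There exist a PSD family satisfying H1, with $\Theta=[0,1]$, and a law $(q_k)$ with $q_k=O(k^{-3})$, for which $l$ has two distinct maximizers. In particular (2.1) holds and H2 fails.*

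So H2 must be read as a hypothesis in the original theorem, as it is in Proposition 3.3 b). Part a) holds without it. The example is constructed in the Appendix. It uses a specially built family and does not decide whether H2 can fail for Poisson mixtures.

## A Appendix

**Proof of Proposition 4.1**

Notation introduced here is local to the Appendix.

*Step 1: reduction.* We shall construct:

(i) a function $a$ satisfying H1 with $a(1)<\infty$, a set $S$ of nonnegative integers, and a series $W(\theta)=\sum_{k\in S}w_k\theta^k$ with $w_k\ge0$, such that $W\le a$ on $[0,1]$;

(ii) a finite signed measure $\nu\ne0$ carried by $\{\theta\in[0,1]:W(\theta)=a(\theta)\}$, with $\int\theta^kd\nu=0$ for $k\in S$ and $\int\theta^kd|\nu|=O(k^{-3})$.

This suffices, by the gradient criterion familiar from Lindsay (1983). Indeed, let $\nu_\pm$ be the positive and negative parts of $\nu$. The two integrals $\int a\,d\nu_\pm=\int W\,d\nu_\pm$ are equal, and we scale $\nu$ to make them one. Then $Q_\pm=a\,\nu_\pm$ are distinct probabilities. Put $q_k=w_k\int\theta^kd\nu_\pm=w_kp_{Q_\pm}(k)/a_k$ for $k\in S$, and $q_k=0$ otherwise. These numbers sum to one and are $O(k^{-3})$, because $w_k\le a(1)$. From $\ln y\le y-1$ we get, for every $Q$,
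$$l(Q)\le l(Q_\pm)+\int\frac Wa\,dQ-1\le l(Q_\pm).$$

Both (i) and (ii) come from one interpolation scheme, run with order $d=2N$ and $d=N$ respectively.

*Step 2: Taylor estimates.* Let $N$ be a large integer; the numerical inequalities below hold for all sufficiently large $N$. Put $x_0=N/2$, $\lambda=N^5$, $\eta=e^{-N^2}$ and, for $d\in\{N,2N\}$,
$$\mu_d=\int_0^{x_0}\frac{e^tt^{d-1}}{(d-1)!}\,dt .$$
Since $e^{x_0}(t/x_0)^{x_0}\le e^t\le e^{x_0}$ on $[0,x_0]$, the ratio of $\mu_d$ to $e^{x_0}x_0^d/d!$ lies in $[2/3,1]$. By Stirling's formula, $\mu_N^{1/N}\to e^{3/2}/2\approx2.24$ and $\mu_{2N}^{1/N}\to e^{5/2}/16\approx0.76$. Hence
$$2\lambda^3\le\mu_N\le3^N,\qquad 2^{-N}\le\mu_{2N}\le1/4.\tag{A.1}$$

In Steps 2 to 4 all functions are entire and real on the real axis. For $G(x)=\sum g_i(x-x_0)^i$ we use the submultiplicative norm $\|G\|=\sum|g_i|d^i$, and we set $\mathcal B=\{G:\|G-1\|\le N^{-2}\}$. Let $\Pi G$ be the Taylor polynomial of $e^xG(x)$ at $x_0$ of degree less than $d$, and let $UG=G-e^{-x}\Pi G$. Since $\|e^x\|=e^{x_0+d}$, bounding the tail of the Taylor series gives
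$$\sup_{|x|\le1}|UG|\le e\Big(\frac{x_0+1}{d}\Big)^de^{x_0+d}\|G\|\le N\mu_d\|G\|.\tag{A.2}$$
The last step holds because the factor in front of $\|G\|$ is $O(\sqrt N\mu_d)$, by Stirling's formula. The integral form of Taylor's remainder gives $(U1)(0)=(-1)^d\mu_d$. Also,
$$H(0)=1,\quad\sup_{|x|\le1}|H|\le2N\quad\Longrightarrow\quad H(\cdot/\lambda)\in\mathcal B.\tag{A.3}$$
Indeed $\|x\|\le3N$, so Cauchy's estimates give $\|H(\cdot/\lambda)-1\|\le2N\sum_{j\ge1}(3N/\lambda)^j\le N^{-2}$.

*Step 3: exponential sums.* Let $\mathcal E$ be the set of real polynomials $E$ of degree less than $d$ with $\|E\|\le\eta$. Consider $P=\Pi G+E$ with $G\in\mathcal B$ and $E\in\mathcal E$. Then $\|P\|\le2e^{3N}$, and the coefficient of $x^{d-1}$ in $P$ is at least
$$\frac{e^{x_0}}{(d-1)!}-(N^{-2}e^{x_0+d}+\eta)\,d^{1-d}>0 .$$
Now fix $N$. Put $\xi(x)=(1-e^{-\delta x})/\delta$, where $1/\delta$ is a positive integer. We take $\delta\le N^{-3}$ so small that the following three statements hold, for both values of $d$ and all such $P$.

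First, there is $C=C(N,\delta)$ such that
$$e^{-x}P(\xi(x))=\sum_{i=0}^{d-1}(-1)^ic_i\,e^{-(1+i\delta)x},\qquad 1/C\le c_i\le C.\tag{A.4}$$
This is because, as $\delta\to0$, $\delta^{d-1}c_i$ tends uniformly to $\binom{d-1}{i}$ times the leading coefficient of $P$.

Second, suppose that
$$|\omega(x)|\le\eta^3e^{-\operatorname{Re}x}\qquad\text{for }\operatorname{Re}x\ge-1.\tag{A.5}$$
Then $\psi=e^{-x}P(\xi)+\omega$ satisfies
$$|\psi-e^{-x}\Pi G|\le3\eta\ \ \text{ for }|x|\le1,\qquad|\psi|\le e^{-|x|/2}\ \ \text{ for }|x|\ge\lambda,\ |\arg x|\le\pi/4.\tag{A.6}$$
The first bound follows from $|e^{-x}E|\le e\eta$ and $\xi(x)\to x$. For the second, $|\xi(x)|\le|x|$ in the right half-plane, so $|\psi|\le3e^{3N}|x|^{2N}e^{-0.7|x|}$ on the region concerned.

Third, let $Z$ be a multiset of $d$ points in $[x_0,x_0+N^2\delta]$, and let $\Delta$ be the disc $|x-x_0|\le1$. For a function $H$, let $\Pi_\delta H$ be the polynomial of degree less than $d$ such that $e^{-x}(\Pi_\delta H)(\xi(x))$ agrees with $H$ on $Z$, counting multiplicities. Then
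$$\|\Pi_\delta H-\Pi H\|\le\frac\eta4\sup_\Delta|H|,\qquad\|\Pi_\delta H\|\le\frac1\eta\sup_\Delta|H|.\tag{A.7}$$
Indeed, as $\delta\to0$, $\xi$ tends to the identity, and divided differences on $Z$ tend to Taylor coefficients at $x_0$, uniformly for functions bounded by one on $\Delta$. This gives the first bound. The second follows from it and from Cauchy's estimate $\|\Pi H\|\le e^{x_0+1}d^d\sup_\Delta|H|$.

*Step 4: the scheme.* Let $F_0$ satisfy $F_0(0)>0$ and $|F_0|\le2NF_0(0)$ on the unit disc. Given $E_1,\dots,E_M\in\mathcal E$, define successively
$$v_n=F_{n-1}(0),\qquad G_n(x)=F_{n-1}(\lambda^{-n}x)/v_n,\qquad P_n=\Pi G_n+E_n,$$
$$\psi_n=e^{-x}P_n(\xi)+\omega_n,\qquad F_n(s)=F_{n-1}(s)-v_n\psi_n(\lambda^ns).$$
Here $\omega_n$ satisfies (A.5) and may depend continuously on $E_1,\dots,E_n$. We claim that
$$G_n\in\mathcal B,\qquad\mu_d/2\le(-1)^dv_{n+1}/v_n\le2\mu_d.\tag{A.8}$$

By (A.3), $G_1\in\mathcal B$. Suppose $G_n\in\mathcal B$. By (A.6), the function $G_n-\psi_n=F_n(\lambda^{-n}\cdot)/v_n$ is within $3\eta\le\mu_d/N$ of $UG_n$ on the unit disc. Apply (A.2) to $G_n$ and to $G_n-1$. It shows that this function is bounded there by $(N+1)\mu_d$, and that its value $v_{n+1}/v_n$ at zero is within $2\mu_d/N$ of $(-1)^d\mu_d$. Now (A.3) gives $G_{n+1}\in\mathcal B$, and (A.8) follows by induction.

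Next we choose the $E_n$ so that $F_M$ vanishes on $\lambda^{-n}Z$ for $n=1,\dots,M$, counting multiplicities. We have
$$F_M(\lambda^{-n}x)/v_n=G_n(x)-\psi_n(x)-B_n(x),\qquad B_n(x)=\sum_{j=1}^{M-n}\frac{v_{n+j}}{v_n}\,\psi_{n+j}(\lambda^jx).$$
By (A.1), (A.6) and (A.8), $\sup_\Delta|B_n|\le\sum_{j\ge1}(2\cdot3^N)^je^{-\lambda^j/2}\le\eta^3$. The required vanishing is equivalent to
$$E_n=\Pi_\delta(G_n-\omega_n-B_n)-\Pi G_n,\qquad n=1,\dots,M.$$
The right sides depend continuously on $(E_1,\dots,E_M)$, and by (A.7) their norms are at most $\eta/2+2\eta^2\le\eta$. Brouwer's fixed point theorem gives a solution in $\mathcal E^M$.

Below, $c_{n,i}$ denote the coefficients (A.4) of $P_n$. We also put
$$k_{n,i}=(1/\delta+i)\lambda^n,\qquad\theta_{n,j}=\exp\big(-\delta\lambda^{-n}x_0(1+j\delta)\big),\qquad 0\le i<2N,\quad0\le j<N,$$
and $S=\{0\}\cup\{k_{n,i}:n\ge1,\ i\text{ even}\}$.

*Step 5: construction of (i).* Take $d=2N$, and let $Z$ consist of the points $x_0(1+j\delta)$, $0\le j<N$, each counted twice. Write $\theta=e^{-\delta s}$. Start from $F_0=e^{b_1\theta}-1$ with $0<b_1\le1$, which meets the condition of Step 4.

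Let $\alpha_n$ and $\beta_n$ be the sums of $v_nc_{n,i}\theta^{k_{n,i}}$ over even and odd $i$ respectively. As a function of $x=\lambda^ns$, define $\omega_n$ by
$$v_n\omega_n=\beta_n-e^{b_1\theta+\beta_1+\dots+\beta_{n-1}}\big(e^{\beta_n}-1\big).$$
At stage $n$ of the induction, (A.1) and (A.8) already give $0<v_j\le2^{1-j}(e^{b_1}-1)$ for $j\le n$. On $\operatorname{Re}x\ge-1$ the exponent $b_1\theta+\beta_1+\dots+\beta_{n-1}$ is therefore $O(b_1)$, and $\beta_n=O(v_ne^{-\operatorname{Re}x})$. Thus $\omega_n=O(b_1e^{-\operatorname{Re}x})$, with constants depending only on $N$ and $\delta$. We fix $b_1$ small enough for (A.5) to hold.

With this choice of $\omega_n$,
$$F_M=e^{b_1\theta+\beta_1+\dots+\beta_M}-1-\alpha_1-\dots-\alpha_M .$$
As a power series in $\theta$, this begins with $b_1\theta$ and has at most $NM$ negative coefficients, hence at most $2NM$ changes of sign. By Step 4 it has a zero of order at least two at each of the $NM$ distinct points $\theta_{n,j}$, $n\le M$.

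By Descartes' rule, the number of positive zeros of a real entire power series, counted with multiplicity, is at most the number of sign changes of its coefficients (Pólya, Szegő (1976), Part Five, Chapter 1). So these zeros are exactly double and there are no other positive zeros. Hence $F_M\ge0$ for $\theta\ge0$.

The coefficients $v_nc_{n,i}$ are $O(2^{-n})$, uniformly in $M$. Let $M\to\infty$ along a subsequence on which they all converge. In the limit put $b=b_1\theta+\sum_n\beta_n$, $a=e^b$ and $W=1+\sum_n\alpha_n$. Convergence is uniform on $[0,1]$, so (i) holds, with $W=a$ at $0$ and at every $\theta_{n,j}$.

*Step 6: construction of (ii).* Run the scheme afresh with $d=N$, $F_0=1$, $\omega_n=0$ and $Z=\{x_0(1+2i\delta):0\le i<N\}$. Now $v_1=1$ and $|v_{n+1}|\ge\lambda^3|v_n|$. Number the stages backwards, so that index $n$ refers to stage $M+1-n$. Then (A.4) gives
$$\frac{F_M(x_0\delta\lambda^{-M-1}k)}{v_M}=\frac1{v_M}+\sum_{n=1}^M\sum_{j=0}^{N-1}\nu_{n,j}\,\theta_{n,j}^k,\qquad|\nu_{n,j}|\le C\lambda^{-3(n-1)},\quad|\nu_{1,j}|\ge1/C .$$
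By Step 4 this expression vanishes at $k=k_{n,i}$ for $n\le M$ and $i$ even.

Let $M\to\infty$ along a subsequence on which all $\nu_{n,j}$ converge. Since $1/v_M\to0$, the limit $\sum\nu_{n,j}\varepsilon_{\theta_{n,j}}$ is a nonzero finite signed measure whose moments vanish on $S\setminus\{0\}$. Add an atom at $0$ to make the total mass zero, and call the result $\nu$. For $k\ge1$,
$$\int\theta^kd|\nu|\le NC\lambda^3k^{-3}\sum_{n\ge1}(k\lambda^{-n})^3e^{-x_0\delta k\lambda^{-n}}=O(k^{-3}),$$
because the last sum is bounded in $k$. This gives (ii).

Q.E.D.
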